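# A SHORT PROOF THAT SUPPORT VECTOR MACHINES CONSISTENTLY FORECAST A DYNAMICAL SYSTEM FROM NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Steinwart and Anghel showed that support vector machines (SVMs) with Gaussian kernels learn the best one-step forecaster of a Lipschitz dynamical system observed with bounded noise, provided that correlations of Lipschitz functions decay for both the system and the noise. We give a short, self-contained proof of their theorem. The kernel is written as an average of products of plane waves. The statistical error is then bounded by an average of squared errors of scalar sample means, so that a variance computation replaces the concentration theory of the original proof. The argument gives convergence in expectation under a single assumption on the parameters, which contains all three of the original ones.

Let $M\subset\mathbb R^d$ be compact and let $F:M\to M$ preserve a probability measure $\mu$. Suppose that a trajectory starting at $x\sim\mu$ is visible only through the measurements

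$$\tilde x_i=F^i(x)+\varepsilon_i,\qquad i\ge0,\tag{1}$$

where the noise $\varepsilon=(\varepsilon_i)_{i\geq 0}$ is stationary, has law $\nu$ and is independent of $x$. A forecaster $f:\mathbb R^d\to\mathbb R^d$ predicts each measurement from the preceding one. For a loss $L:\mathbb R^d\to[0,\infty)$, its risk is

$$\mathcal R(f):=\iint L\bigl(F(x)+\varepsilon_1-f(x+\varepsilon_0)\bigr)\,\nu(d\varepsilon)\,\mu(dx),\tag{2}$$

and $\mathcal R^*$ denotes the infimum of (2) over all measurable $f$. A method that builds a forecaster from $\tilde x_0,\dots,\tilde x_n$ is *consistent* if the risk of this forecaster tends to $\mathcal R^*$ in probability.

The main result of Steinwart and Anghel ([10], Theorem 3.1) is the consistency of suitably regularized Gaussian SVMs for this problem. The difficulty is that their hypothesis controls only covariances of real-valued Lipschitz functions, while the error of an SVM is governed by a sample mean in an infinite-dimensional Hilbert space. They bridge this gap with an explicit orthonormal basis. They estimate the sup-norms of its elements, truncate the expansion, and apply Chebyshev's inequality and a union bound to the remaining coefficients. The side conditions of the truncation lead to three parameter regimes, each with its own argument.

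We know of no other proof under the original hypotheses. Hang and Steinwart [4] and Blanchard and Zadorozhnyi [1] obtain learning rates from Bernstein inequalities, but for $\mathcal C$-mixing processes. There one of the two test functions is merely integrable, which excludes nontrivial invertible systems such as Anosov diffeomorphisms. Kachaiev, Villa and Rosasco [5] treat least squares for uniformly geometrically ergodic Markov chains. Massiani, Trimpe and Solowjow [6] allow very general dependence, but obtain only the existence of a suitable regularization sequence, which may depend on the process.

The aim of this note is to show that the basis and the truncation are unnecessary. Convexity and smoothness of the loss bound the statistical error by a multiple of

$$\int\bigl|P_n(h\phi_w)-P(h\phi_w)\bigr|^2\rho_\sigma(w)\,dw.$$

Here $P_n$ and $P$ are the empirical and true distributions of a sample, $h$ is a nonrandom Lipschitz function, $\phi_w$ is a plane wave of frequency $w$, and $\rho_\sigma$ is a Gaussian density. The expectation of the integrand is a variance to which the hypothesis applies. It grows at most quadratically in $w$, so it can be integrated. The same plane waves also control the approximation error.

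The individual ingredients are known. The Fourier representation of the kernel is Bochner's, familiar from random features [7] and from the formula for the maximum mean discrepancy in [8]. Second moments of kernel mean embeddings of dependent data are used in [2], where the decay of covariances in the Hilbert space is the hypothesis. Comparing the empirical SVM with its infinite-sample version is the standard stability argument; see [3], [11], Chapter 5, and, for dependent data, [13]. From [10] we keep this comparison, the use of uniform boundedness (credited there to P. Collet), and the splitting of correlations into a dynamical part and a noise part. All three are proved below, and only textbook facts are quoted.

Section 1 fixes the notation for SVMs. Section 2 states a risk bound for general processes, and Section 3 states the forecasting theorem. After a discussion in Section 4, these two results are proved in Sections 5 and 6. The Appendix checks that our parameter assumption contains those of [10].

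## 1. Support vector machines.

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ be nonempty compact sets, and write $z=(x,y)$ for the points of $Z:=X\times Y$. Functions on $X$ are also regarded as functions on $Z$, and $Q(u)$ stands for $\int u\,dQ$. A loss is a measurable map $L:Z\times\mathbb R\to[0,\infty)$. For a distribution $Q$ on $Z$ we put

$$\mathcal R_{L,Q}(f):=\int L(z,f(x))\,dQ(z),$$

and we let $\mathcal R^*_{L,Q}$ be the infimum over all measurable $f:X\to\mathbb R$.

**ASSUMPTION L.** The loss is convex and differentiable in its last argument, with derivative $L'$. There is a constant $c$ such that, for all $z,z',t,t'$,

$$L(z,0)\le c,\qquad |L'(z,0)|\le c,\qquad |L'(z,t)-L'(z',t')|\le c\,\|(z,t)-(z',t')\|_2.$$

This is Assumption L of [10] without the normalization $L(z,0)\le1$. It implies $|L'(z,t)|\le c(1+|t|)$ and

$$0\le L(z,t+s)-L(z,t)-L'(z,t)s\le cs^2/2.\tag{3}$$

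In particular, $\mathcal R_{L,Q}$ is finite and continuous on $L_2(Q_X)$, where $Q_X$ is the marginal of $Q$ on $X$.

Let $H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space (RKHS) on $X$ of the kernel $k_\sigma(x,x'):=\exp(-\sigma^2\|x-x'\|_2^2)$. Throughout, $\sigma\ge1$ and $0<\lambda\le1$. The functional

$$J_Q(f):=\lambda\|f\|_\sigma^2+\mathcal R_{L,Q}(f)$$

is continuous, strictly convex and coercive on $H_\sigma$, so it has a unique minimizer $f_{Q,\lambda,\sigma}$. If $Q$ is the empirical measure of a training set $T\in Z^n$, this minimizer is the *SVM solution* $f_{T,\lambda,\sigma}$.

## 2. Consistency for processes with decaying correlations.

For a compact subset $W$ of a Euclidean space, let $\mathrm{Lip}(W)$ be the Banach space of real Lipschitz functions on $W$. Its norm is $\|u\|_{\mathrm{Lip}}:=\|u\|_\infty+|u|_1$, where $|u|_1$ is the Lipschitz constant. A process $\mathcal Z=(Z_i)_{i\ge0}$ is *second-order stationary* if the law of $(Z_j,Z_{j+i})$ does not depend on $j\ge0$. We then write

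$$\mathrm{cor}_{\mathcal Z,i}(u,v):=\operatorname{Cov}\bigl(u(Z_0),v(Z_i)\bigr).$$

**DEFINITION 2.1** ([10]). Let $(\gamma_i)_{i\ge0}$ be a strictly positive null sequence. A $W$-valued process $\mathcal Z$ as above has a *decay of correlations of the order* $(\gamma_i)$ if

$$\sup_{i\ge0}\,|\mathrm{cor}_{\mathcal Z,i}(u,v)|/\gamma_i<\infty\qquad\text{for each pair }u,v\in\mathrm{Lip}(W).$$

Put $\Gamma_n:=n^{-1}\sum_{i=0}^{n-1}\gamma_i$. We make one assumption on the parameters of the SVM.

**ASSUMPTION S.** The sequences $(\lambda_n)\subset(0,1]$ and $(\sigma_n)\subset[1,\infty)$ satisfy

$$\lim_{n\to\infty}\lambda_n\sigma_n^d=0\qquad\text{and}\qquad\sup_{n\ge1}\frac{\sigma_n^2\Gamma_n}{\lambda_n^3}<\infty.$$

For comparison, let $\ell_n:=\sup\{|L'(z,t)|:z\in Z,\ |t|\le\lambda_n^{-1/2}\}$ be the local Lipschitz constant of the loss. In [10] one of the following is required, with monotone sequences in the first and third cases.

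- **S1.** $\lambda_n\to0$, both $e^{-\sigma_n}\ell_n$ and $\lambda_n\sigma_n^{4d}/\ell_n$ are bounded, and $\ell_n^3\sigma_n^2\Gamma_n/\lambda_n^4\to0$.
- **S2.** $\lambda_n\sigma_n^d\to0$, $\lambda_n\sigma_n^{4d}/\ell_n\to\infty$, and $\sigma_n^{2+12d}\Gamma_n/\lambda_n\to0$.
- **S3.** $\lambda_n\to0$, $e^{-\sigma_n}\ell_n\to\infty$, $\lambda_n\sigma_n^{4d}/\ell_n$ is bounded, and $\ell_n^6e^{-2\sigma_n}\Gamma_n/\lambda_n^4\to0$.

Since they divide by $\ell_n$, these conditions presuppose that $L'$ is not identically zero.

**LEMMA 2.2.** *Under Assumption L, each of S1, S2 and S3 implies Assumption S.*

**REMARK 2.3.** Let $(\gamma_i)$ be summable, $\lambda_n=n^{-\alpha}$ and $\sigma_n=n^\beta$ with $\beta\ge0$. Then Assumption S says that $\alpha>d\beta$ and $3\alpha+2\beta\le1$. For a fixed kernel this allows $0<\alpha\le1/3$. The corresponding ranges in [10] are $0<\alpha<1/4$ for Lipschitz losses and $0<\alpha<1/7$ for least squares.

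By Lemma 2.2, the next result contains Theorem 2.4 of [10].

**THEOREM 2.4.** *Let $\mathcal Z$ be a second-order stationary $Z$-valued process with marginal law $P$ and a decay of correlations of the order $(\gamma_i)$, and let $L$ satisfy Assumption L. Put $T_n:=(Z_0,\dots,Z_{n-1})$ and*

$$A(\lambda,\sigma):=\min_{f\in H_\sigma}\bigl(\lambda\|f\|_\sigma^2+\mathcal R_{L,P}(f)\bigr)-\mathcal R^*_{L,P}.$$

*There is a constant $K$ such that, for all $n\ge1$, $\lambda\in(0,1]$ and $\sigma\ge1$,*

$$\mathbb E\,\mathcal R_{L,P}(f_{T_n,\lambda,\sigma})-\mathcal R^*_{L,P}\le A(\lambda,\sigma)+K\,\frac{\sigma^2\Gamma_n}{\lambda^3}\bigl(\lambda+A(\lambda,\sigma)\bigr).\tag{4}$$

*Under Assumption S, $\mathcal R_{L,P}(f_{T_n,\lambda_n,\sigma_n})\to\mathcal R^*_{L,P}$ in mean, and hence in probability.*

## 3. Consistency for the forecasting problem.

We return to the observations (1), with the following assumptions on the noise and the loss.

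**ASSUMPTION N.** For some $B>0$, the law $\nu$ is a shift-invariant probability measure on $([-B,B]^d)^{\mathbb N_0}$.

**ASSUMPTION LD.** We have $L(r)=\psi(r_1)+\dots+\psi(r_d)$, where $\psi:\mathbb R\to[0,\infty)$ is convex and has a Lipschitz derivative.

Both follow from the assumptions with the same names in [10]. For the second, note that [10] requires $L_\psi(x,y,t):=\psi(y-t)$ to satisfy Assumption L, and that $L_\psi'(x,y,t)=-\psi'(y-t)$.

Let $X:=M+[-B,B]^d$ and let $\pi_j$ be the $j$th coordinate map. As in [10], one SVM with loss $L_\psi$ is trained for each coordinate:

$$T_n^{(j)}:=\bigl((\tilde x_i,\pi_j\tilde x_{i+1})\bigr)_{i=0}^{n-1},\qquad \bar f_n:=\bigl(f_{T_n^{(1)},\lambda_n,\sigma_n},\dots,f_{T_n^{(d)},\lambda_n,\sigma_n}\bigr).$$

Only the values of a forecaster on $X$ enter (2). Training over a larger input set gives the same values there, because $H_\sigma$ consists of the restrictions to $X$ of the larger RKHS, normed by the smallest extension.

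**THEOREM 3.1.** *Let $M\subset\mathbb R^d$ be compact, let $F:M\to M$ be Lipschitz with invariant probability measure $\mu$, and let Assumptions N and LD hold. Suppose that $\mathcal D:=(F^i)_{i\ge0}$ and $\mathcal N:=((\varepsilon_i,\varepsilon_{i+1}))_{i\ge0}$ have a decay of correlations of the order $(\gamma_i)$. If $(\lambda_n)$ and $(\sigma_n)$ satisfy Assumption S, in particular if they satisfy S1, S2 or S3, then*

$$\lim_{n\to\infty}\mathbb E_{\mu\otimes\nu}\,\bigl|\mathcal R(\bar f_n)-\mathcal R^*\bigr|=0.$$

*Consequently, $\mu\otimes\nu\bigl(|\mathcal R(\bar f_n)-\mathcal R^*|>\delta\bigr)\to0$ for every $\delta>0$.*

Taking for $\mu$ the unique ergodic measure gives Theorem 3.1 of [10].

**REMARK 3.2** (*The true state*). Let $\psi(r)=r^2$ and let the noise be i.i.d. and centered. The correlations of $\mathcal N$ then vanish from lag 2 on, and

$$\mathcal R(f)=\mathbb E\|F(x)-f(x+\varepsilon_0)\|_2^2+\mathbb E\|\varepsilon_1\|_2^2.$$

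Hence $\bar f_n$ is also asymptotically optimal for predicting the true next state, as in Corollary 3.5 of [10].

## 4. Discussion.

*Comparison with the original proof.* Lemma 5.6, Corollary 5.7, Lemmas 5.9 and 5.10 and Theorem 5.11 of [10] develop the basis estimates and the concentration inequality. Here they are replaced by one use of the Cauchy–Schwarz inequality, in (8), and one use of Tonelli's theorem, in (12). There is no truncation level to choose, so the three cases disappear. The approximation step in [10] quotes, among other results, the universality of Gaussian kernels [9] and the inclusions between their RKHSs [12]. What is needed from these follows here from the Fourier representation. The closed graph theorem and Bochner integrals are not used.

*Other kernels.* The proof works, with a different $K$, for the spectral densities $\rho_\sigma(w)=\sigma^{-d}\rho(w/\sigma)$ whenever the probability density $\rho$ is a positive nonincreasing function of $\|w\|_2$ with finite second moment. Choosing $\rho(w)$ proportional to $(1+\|w\|_2^2)^{-s}$ covers the Sobolev kernels of order $s>d/2+1$. An extension to Sobolev kernels was suggested in Section 4 of [10].

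*Rates.* Any bound on $A(\lambda,\sigma)$ turns (4) into a learning rate. We do not claim that such rates are sharp. Under geometric $\mathcal C$-mixing, essentially optimal rates are given in [4].

## 5. Proof of Theorem 2.4.

We prepare the proof with one lemma each on the process, the kernel and the loss.

### 5.1. *The variance of a sample mean.*

**LEMMA 5.1.** *In the situation of Definition 2.1 there is a constant $\kappa$ such that*

$$|\mathrm{cor}_{\mathcal Z,i}(u,v)|\le\kappa\gamma_i\|u\|_{\mathrm{Lip}}\|v\|_{\mathrm{Lip}}\tag{5}$$

*for all $i\ge0$ and $u,v\in\mathrm{Lip}(W)$. If $P$ is the law of $Z_0$ and $P_n:=n^{-1}\sum_{i<n}\delta_{Z_i}$, then*

$$\mathbb E\,|(P_n-P)(u)|^2\le2\kappa\Gamma_n\|u\|_{\mathrm{Lip}}^2.\tag{6}$$

PROOF. Each $b_i:=\mathrm{cor}_{\mathcal Z,i}/\gamma_i$ is a bounded bilinear form on $\mathrm{Lip}(W)$, and $\sup_i|b_i(u,v)|<\infty$ for all $u,v$. The uniform boundedness principle gives $\sup_i\|b_i(u,\cdot)\|<\infty$ for each $u$. Applied again, to the operators $u\mapsto b_i(u,\cdot)$, it gives (5). The left side of (6) equals $n^{-2}\sum_{i,j<n}\mathrm{cor}_{\mathcal Z,|i-j|}(u,u)$, and each lag occurs at most $2n$ times. □

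### 5.2. *Gaussian kernels and plane waves.*

For $w\in\mathbb R^d$ put

$$\phi_w(x):=\cos\langle w,x\rangle+\sin\langle w,x\rangle,\qquad \rho_\sigma(w):=(4\pi\sigma^2)^{-d/2}e^{-\|w\|_2^2/(4\sigma^2)}.$$

Then $\|\phi_w\|_\infty\le\sqrt2$ and $|\phi_w|_1\le\sqrt2\|w\|_2$. The function $\rho_\sigma$ is the density of $N(0,2\sigma^2I_d)$, so $\int\|w\|_2^2\rho_\sigma(w)\,dw=2d\sigma^2$. We have

$$\phi_w(x)\phi_w(x')=\cos\langle w,x-x'\rangle+\sin\langle w,x+x'\rangle.$$

The sine is odd in $w$, so the formula for the Gaussian characteristic function gives

$$k_\sigma(x,x')=\int\phi_w(x)\phi_w(x')\rho_\sigma(w)\,dw.$$

If $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space, then the RKHS of $k$ consists of the functions $\langle a,\Phi(\cdot)\rangle$, and the norm of such a function is the least $\|a\|$ among its representations ([11], Theorem 4.21). Thus $H_\sigma$ consists of the functions

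$$g=\int a(w)\phi_w\,\rho_\sigma(w)\,dw,\quad a\in L_2(\rho_\sigma),\qquad\text{with}\quad\|g\|_\sigma=\min_a\|a\|_{L_2(\rho_\sigma)}.\tag{7}$$

For a finite signed measure $D$ on $X$, Fubini's theorem and the Cauchy–Schwarz inequality now give

$$|D(g)|\le\|g\|_\sigma\Bigl(\int|D(\phi_w)|^2\rho_\sigma(w)\,dw\Bigr)^{1/2}.\tag{8}$$

The choices $D=\delta_x$ and $D=\delta_x-\delta_{x'}$ show that

$$\|g\|_\infty\le\|g\|_\sigma,\qquad|g|_1\le2\sqrt d\,\sigma\|g\|_\sigma.\tag{9}$$

**LEMMA 5.2.** *If $\lambda_n\sigma_n^d\to0$, then $A(\lambda_n,\sigma_n)\to0$.*

PROOF. Let $\mathcal G$ be the vector space of functions $g=\int b(w)\phi_w\,dw$ on $X$, where $b$ is bounded, measurable and of bounded support. Take $a=b/\rho_\sigma$ in (7). Since $\rho_\sigma\ge\sigma^{-d}\rho_1$ for $\sigma\ge1$, we get

$$\|g\|_\sigma^2\le\sigma^d\int\frac{b(w)^2}{\rho_1(w)}\,dw<\infty.$$

Hence $\limsup_nA(\lambda_n,\sigma_n)\le\inf_{g\in\mathcal G}\mathcal R_{L,P}(g)-\mathcal R^*_{L,P}$. As $A\geq0$, it remains to show that the right side is zero.

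Averaging over small balls of frequencies shows that each $\phi_w$ is a uniform limit on $X$ of elements of $\mathcal G$. The span of the $\phi_w$ is the algebra of trigonometric polynomials, because $\phi_w\pm\phi_{-w}$ gives the cosines and sines. By the Stone–Weierstrass theorem, $\mathcal G$ is dense in $C(X)$, and therefore in $L_2(P_X)$. The risk is continuous on $L_2(P_X)$, so it has the same infimum over $\mathcal G$ as over $L_2(P_X)$.

Finally, let $f$ be measurable with finite risk. The risks of the bounded functions $f\mathbf 1_{\{|f|\le N\}}$ converge to that of $f$ as $N\to\infty$, by dominated convergence with majorant $L(z,f(x))+c$. So the infimum over $L_2(P_X)$ is $\mathcal R^*_{L,P}$. □

### 5.3. *A deterministic bound on the risk.*

Fix $\lambda$ and $\sigma$, and write

$$f:=f_{P,\lambda,\sigma},\qquad h(z):=L'(z,f(x)),\qquad A:=A(\lambda,\sigma).$$

For a distribution $Q$ on $Z$, define

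$$\Delta(Q):=\Bigl(\int|(Q-P)(h\phi_w)|^2\rho_\sigma(w)\,dw\Bigr)^{1/2}.$$

**LEMMA 5.3.** *For any distributions $P$ and $Q$ on $Z$ we have $\|f_{Q,\lambda,\sigma}-f\|_\sigma\le\Delta(Q)/\lambda$ and*

$$\mathcal R_{L,P}(f_{Q,\lambda,\sigma})-\mathcal R^*_{L,P}\le A+(1+c/2)\,\Delta(Q)^2/\lambda^2.\tag{10}$$

PROOF. For $g\in H_\sigma$ put $\Lambda_Q(g):=2\lambda\langle f,g\rangle_\sigma+Q(hg)$. Integrating (3), expanding $\|f+g\|_\sigma^2$ and using $\|g\|_\infty\le\|g\|_\sigma$ and $\lambda\le1$, we obtain

$$\lambda\|g\|_\sigma^2\le J_Q(f+g)-J_Q(f)-\Lambda_Q(g)\le(1+c/2)\|g\|_\sigma^2.\tag{11}$$

The same holds with $P$ in place of $Q$. Since $f$ minimizes $J_P$, the upper bound gives $0\le t\Lambda_P(g)+(1+c/2)t^2\|g\|_\sigma^2$ for all real $t$. Hence $\Lambda_P=0$, and so $\Lambda_Q(g)=(Q-P)(hg)$.

Now take $g:=f_{Q,\lambda,\sigma}-f$, so that $J_Q(f+g)\le J_Q(f)$. The lower bound in (11), followed by (8) for the $X$-marginal of $h\,d(Q-P)$, yields

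$$\lambda\|g\|_\sigma^2\le-(Q-P)(hg)\le\|g\|_\sigma\,\Delta(Q).$$

This is the first claim. The second follows from it and the upper bound in (11) for $P$:

$$\mathcal R_{L,P}(f+g)\le J_P(f+g)\le J_P(f)+(1+c/2)\|g\|_\sigma^2,$$

where $J_P(f)=\mathcal R^*_{L,P}+A$. □

Applied to two empirical measures, the first claim and dominated convergence show that $T\mapsto f_{T,\lambda,\sigma}$ is continuous. The risks in Theorems 2.4 and 3.1 are therefore measurable functions of the data.

### 5.4. *Proof of Theorem 2.4.*

The functions $f$ and $h$ do not depend on the sample. Put $m:=c(1+\|f\|_\sigma)$. Assumption L and (9) give

$$\|h\|_\infty\le m,\qquad|h|_1\le c(1+|f|_1)\le2\sqrt d\,\sigma m.$$

By the product rule $|uv|_1\le|u|_1\|v\|_\infty+\|u\|_\infty|v|_1$,

$$\|h\phi_w\|_{\mathrm{Lip}}^2\le2m^2\bigl(1+2\sqrt d\,\sigma+\|w\|_2\bigr)^2\le6m^2\bigl(1+4d\sigma^2+\|w\|_2^2\bigr).$$

Tonelli's theorem and (6) therefore yield

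$$\mathbb E\,\Delta(P_n)^2\le2\kappa\Gamma_n\int\|h\phi_w\|_{\mathrm{Lip}}^2\,\rho_\sigma(w)\,dw\le84\,\kappa d\,\sigma^2m^2\,\Gamma_n.\tag{12}$$

Since $\mathcal R_{L,P}(f)\ge\mathcal R^*_{L,P}$, we have $\lambda\|f\|_\sigma^2\le A$, and thus $m^2\le2c^2(\lambda+A)/\lambda$. Taking expectations in (10) with $Q=P_n$ proves (4), with $K=84(2+c)c^2d\kappa$.

Under Assumption S, the factor $\sigma_n^2\Gamma_n/\lambda_n^3$ is bounded, $\lambda_n\to0$, and $A(\lambda_n,\sigma_n)\to0$ by Lemma 5.2. So the right side of (4) tends to zero. The excess risk is nonnegative, so it converges to zero in mean and, by Markov's inequality, in probability. □

## 6. Proof of Theorem 3.1.

Fix $j$ and put $Y:=\pi_j(X)$. Since $Y$ is compact, $L_\psi$ satisfies Assumption L on $Z=X\times Y$. Let $V_i:=(\varepsilon_i,\varepsilon_{i+1})$, and define the Lipschitz map

$$G:M\times[-B,B]^{2d}\to Z,\qquad G(x,e,e'):=\bigl(x+e,\ \pi_j(F(x)+e')\bigr).$$

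The samples in $T_n^{(j)}$ are $Z_i=G(F^i(x),V_i)$. They form a stationary process $\mathcal Z$, because the product of $F$ and the shift preserves $\mu\otimes\nu$. Denote its marginal law by $P^{(j)}$.

Let $u,v\in\mathrm{Lip}(Z)$. The functions $p:=u\circ G$ and $q:=v\circ G$ are Lipschitz, and so are their averages $\bar p:=\int p(x,\cdot)\,\mu(dx)$ and $\bar q:=\int q(x,\cdot)\,\mu(dx)$. Given the noise, $u(Z_0)$ and $v(Z_i)$ have conditional means $\bar p(V_0)$ and $\bar q(V_i)$, by independence and the invariance of $\mu$. The law of total covariance thus reads

$$\mathrm{cor}_{\mathcal Z,i}(u,v)=\mathbb E_\nu\,\mathrm{cor}_{\mathcal D,i}\bigl(p(\cdot,V_0),q(\cdot,V_i)\bigr)+\mathrm{cor}_{\mathcal N,i}(\bar p,\bar q).$$

By (5) for $\mathcal D$, the first term is at most $\kappa\gamma_i\|p\|_{\mathrm{Lip}}\|q\|_{\mathrm{Lip}}$ in absolute value. The second is $O(\gamma_i)$ by hypothesis. Hence $\mathcal Z$ has a decay of correlations of the order $(\gamma_i)$, and Theorem 2.4 applies to it.

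By Assumption LD, $\mathcal R(f)=\sum_j\mathcal R_{L_\psi,P^{(j)}}(f_j)$ for every forecaster $f=(f_1,\dots,f_d)$. The coordinates can be chosen separately, so $\mathcal R^*=\sum_j\mathcal R^*_{L_\psi,P^{(j)}}$. Therefore $\mathcal R(\bar f_n)-\mathcal R^*$ is a sum of $d$ nonnegative excess risks, each of which tends to zero in mean. □

## APPENDIX: PROOF OF LEMMA 2.2

Write $\lesssim$ for an inequality that holds up to a constant factor for all large $n$. In all three cases $\lambda_n\to0$. Since $L'\not\equiv0$ and $|L'(z,t)|\le c(1+|t|)$, it follows that $1\lesssim\ell_n\lesssim\lambda_n^{-1/2}$.

The condition $\lambda_n\sigma_n^d\to0$ is part of S2. Under S1 or S3 it follows from

$$(\lambda_n\sigma_n^d)^4\lesssim\lambda_n^3\ell_n\lesssim\lambda_n^{5/2}.$$

For the second condition of Assumption S we argue as follows.

- Under S1, $\sigma_n^2/\lambda_n^3\lesssim\ell_n^3\sigma_n^2/\lambda_n^4$.
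- Under S2, $\lambda_n^{-1}\lesssim\sigma_n^{4d}$, so $\sigma_n^2/\lambda_n^3\lesssim\sigma_n^{2+8d}/\lambda_n\le\sigma_n^{2+12d}/\lambda_n$.
- Under S3, $\sigma_n^2\le e^{4\sigma_n}\lesssim\ell_n^6e^{-2\sigma_n}$, so $\sigma_n^2/\lambda_n^3\lesssim\ell_n^6e^{-2\sigma_n}/\lambda_n^4$.

Multiplying by $\Gamma_n$ gives $\sigma_n^2\Gamma_n/\lambda_n^3\to0$ in each case. □
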